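\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\allowdisplaybreaks
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\MI}{I}

\title{Optimal Robust Local Differential Privacy in the Low Privacy Regime}
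\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of data $X=(S,U)$ under Robust Local Differential Privacy (RLDP), which protects the sensitive part $S$ for every distribution in an uncertainty set $\cF$. Utility is the mutual information between $X$ and the output. When $\cF$ contains all distributions, Secret Randomised Response (SRR) is known to be optimal above an unspecified privacy level. We make this level explicit and extend the result to other uncertainty sets. We introduce a closed-form protocol, Weighted SRR, and prove that it is the unique optimum above an explicit threshold for a wide class of $\cF$. For SRR the threshold is $\e^{\eps}\geq 10(1+\log a)/p$, where $a$ is the alphabet size and $p$ is the smallest input probability, and this is tight up to a constant factor. For arbitrary $\cF$ we determine the optimal utility up to an error $O(\eps^2\e^{-2\eps})$ that is uniform in $\cF$. For $\chi^2$ confidence sets we compute the first three terms of the optimal information loss. Weighted SRR attains the first two, and an explicit perturbation of it attains all three.
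\end{abstract}

\section{Introduction}

A user holds data $X=(S,U)$ and sends a randomised version $Y$ of it to an aggregator. The aggregator wants $\MI(X;Y)$ to be large, while the user wants to hide $S$. What $Y$ reveals about $S$ depends on the distribution of $X$, which is seldom known exactly. Lopuhaä-Zwakenberg and Goseling \cite{LG21} therefore require that
\begin{equation}\label{eq:rldp}
\mathbb{P}_{X\sim R}(Y=y|S=s)\leq \e^{\eps}\,\mathbb{P}_{X\sim R}(Y=y|S=s')
\end{equation}
for all $y,s,s'$ and for all $R$ in an uncertainty set $\cF$. They call this $(\eps,\cF)$-Robust Local Differential Privacy (RLDP).

Their optimality theorem \cite[Theorem 7]{LG21} concerns the set $\cF=\cP_{\cX}$ of all distributions. It says that, for a given input distribution $P$, their protocol Secret Randomised Response (SRR) maximises $\MI_P(X;Y)$ once $\eps$ is large enough. This leaves two questions. First, the proof is asymptotic, so it does not certify SRR at any given $\eps$. Second, it only covers the case in which nothing is known about the data, whereas the point of RLDP is to profit from partial knowledge. For smaller $\cF$, the protocols of \cite{LG21} are optimised within restricted families, and their distance to the true optimum is not determined. In this paper we address both questions.

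\subsection{Contributions}

Let $a$ and $a_2$ be the alphabet sizes of $X$ and $U$, and let $p=\min_xP_x>0$.

\noindent We first take $\cF$ with a \emph{margin} $\lambda>0$, a measure of how much room $\cF$ leaves around the conditional distributions of $P$. The set $\cP_{\cX}$ has margin $1$. For such $\cF$:
\begin{itemize}
\item We define Weighted SRR (WSRR), which equals SRR for $\cF=\cP_{\cX}$ and is private under an explicit condition. Under that condition, we prove that it is the unique optimal protocol as soon as
\[
\e^{\eps}\geq 10(1+\log a)\,a_2^{1/\lambda-1}/p
\]
(Theorem \ref{thm:main}).
\item We show that the exponent of $a_2$ cannot be lowered, and that for SRR the bound is tight up to a constant factor (Proposition \ref{prop:sharp}).
\end{itemize}

\noindent We then drop all assumptions on $\cF$:
\begin{itemize}
\item We show that, up to an error $O(\eps^2\e^{-2\eps})$, the design problem splits into independent problems of dimension $a_2$ (Theorem \ref{thm:general}). The optimal loss $\Ent(X)-\MI(X;Y)$ is $(c\eps+O(1))\e^{-\eps}$, and we give a formula for $c$ (Corollary \ref{cor:first}).
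\item For the $\chi^2$ confidence sets of \cite{LG21} we find three terms of the optimal loss, and a protocol attaining them (Theorem \ref{thm:chi}). Above an explicit threshold, WSRR is exactly optimal in a class that contains all the protocols of \cite{LG21} (Corollary \ref{cor:hull}).
\end{itemize}

\subsection{Related work}

RLDP is an instance of pufferfish privacy \cite{KM14}, and the case of a known distribution is studied in \cite{L20}. The work closest to ours is \cite{LG21}, together with its journal version \cite{LG24}, which uses uncertainty sets defined by a Rényi divergence. In \cite{GL22} mutual information is replaced by expected distortion, and the design problem becomes a convex program. Maximising mutual information is not of this kind. Uncertain priors have also been studied for other leakage measures \cite{DWCS,GSSO}.

For ordinary Local Differential Privacy (LDP), Kairouz, Oh and Viswanath \cite[Theorem 14]{KOV} prove that randomised response maximises mutual information for large enough $\eps$. Optimal LDP protocols for a uniform input are found in \cite{W16}, and symmetric problems are treated in general in \cite{NPL}. The structure and complexity of optimal LDP protocols for hypothesis testing are the subject of \cite{GNCI,R26}. These works use the explicit list of extreme rays of the LDP cone, whereas the RLDP cone can have infinitely many. We are not aware of an earlier explicit threshold for SRR, or of an extension of its optimality to general $\cF$.

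We use three existing ideas. As in \cite{KOV,LG21}, we certify optimality by a dual vector that is tight on the candidate protocol. What is new is the verification of this certificate, which does not go through extreme rays. The construction of WSRR, in which each output is made as concentrated as privacy allows and the weights then solve a linear system, follows SRR and the tight-constraints mechanism of ElSalamouny, Chatzikokolakis and Palamidessi \cite{ECP}. Finally, Proposition \ref{prop:sharp} uses symmetrisation as in \cite{W16,NPL}.

\subsection{Overview of paper}

Section \ref{sec:model} fixes notation. Section \ref{sec:wsrr} introduces WSRR and discusses its optimality. Section \ref{sec:general} treats arbitrary uncertainty sets, and Section \ref{sec:chi} applies the results to confidence sets. Section \ref{sec:disc} lists what remains open. The two longer proofs are in the appendix.

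\section{Model and Preliminaries}\label{sec:model}

Let $\cX=\cS\times\cU$, with $a_1=|\cS|\geq2$, $a_2=|\cU|\geq 2$ and $a=a_1a_2$. We call $\{s\}\times\cU$ the \emph{block} $s$, and we write $x=(s,u)$ and $x'=(s',u')$ throughout. For $v\in\mathbb{R}^{\cX}$ we put $v_s=(v_{s,u})_{u\in\cU}$. The sum of the entries of a nonnegative vector $v$ is $|v|$, the all-ones vector is $\one$, and $\mathbf{e}_u$ is the point mass at $u$. The probability simplex over $\cU$ is $\cP_{\cU}$. Logarithms are natural, and $t=\e^{\eps}$.

Utility is evaluated at a distribution $P$ with $p=\min_xP_x>0$. We write $P_s$ for its marginals, $P_{\cU|s}=(P_{u|s})_u$ for its conditionals, and $P_{s,\bullet}=(P_{s,u})_u$.

A protocol $\cQ$ is a finite family of vectors $Q_y=(Q_{y|x})_x\in\mathbb{R}^{\cX}_{\geq0}$ with $\sum_yQ_y=\one$. Outputs with $Q_y=0$ are discarded. Two protocols are \emph{equivalent} if they agree after merging outputs with proportional vectors and relabelling. This affects neither privacy nor utility.

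The set $\cF$ is nonempty, and its members satisfy $R_s>0$ for all $s$, so that \eqref{eq:rldp} is defined. Let $\cK\subset(\cP_{\cU})^{\cS}$ be the closed convex hull of $\{(R_{\cU|s})_s:R\in\cF\}$. We denote its elements by $R$ as well. Since \eqref{eq:rldp} is linear in the conditionals, $\cQ$ satisfies $(\eps,\cF)$-RLDP if and only if every $Q_y$ lies in the cone
\begin{equation}
\cC=\left\{v\in\mathbb{R}^{\cX}_{\geq0}:\langle R_{\cU|s},v_s\rangle\leq t\langle R_{\cU|s'},v_{s'}\rangle\ \text{ for all $s\neq s'$ and $R\in\cK$}\right\}.
\end{equation}
We call $\langle R_{\cU|s},v_s\rangle$ a \emph{block average} of $v$. By $\cF=\cP_{\cX}$ we mean the case $\cK=(\cP_{\cU})^{\cS}$, which gives the same constraints as \cite[Proposition 4]{LG21}.

Maximising $\MI_P(X;Y)$ is the same as minimising the \emph{loss} $L(\cQ)=\Ent_P(X|Y)$. We write $L^*$ for the infimum of $L$ over all $(\eps,\cF)$-RLDP protocols. One has $L(\cQ)=\sum_y\eta(Q_y)$, where
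\begin{equation}\label{eq:eta}
\eta(v)=\sum_xP_xv_x\log\frac{\langle P,v\rangle}{P_xv_x}=\langle P,v\rangle\Ent(P^v),\qquad P^v_x=\frac{P_xv_x}{\langle P,v\rangle}.
\end{equation}
The function $\eta$ is positively homogeneous. To separate its coordinates, we define for $r\geq0$
\begin{equation}
\psi(r)=\begin{cases}r(1-\log r),&\text{if $r\leq1$,}\\1,&\text{if $r>1$,}\end{cases}\qquad g(r)=(1+r)\log(1+r)-r.
\end{equation}
The function $\psi$ is concave and nondecreasing with $\psi(0)=0$, hence subadditive, and $\psi(r)\geq r$ on $[0,1]$. The function $g$ is increasing, and $0\leq g(r)\leq r\log(1+r)$.

\begin{lemma}\label{lem:eta}
Let $v\geq0$ satisfy $v_x=1$, and put $q_{x'}=P_{x'}v_{x'}/P_x$ for $x'\neq x$. If all $q_{x'}\leq1$, then
\begin{equation}
\frac{\eta(v)}{P_x}=\sum_{x'\neq x}\psi(q_{x'})+g(|q|).
\end{equation}
\end{lemma}
\begin{proof}
Since $\langle P,v\rangle=P_x(1+|q|)$, both sides equal $(1+|q|)\log(1+|q|)-\sum_{x'\neq x}q_{x'}\log q_{x'}$.
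\end{proof}

\section{Weighted Secret Randomised Response}\label{sec:wsrr}

For $x=(s,u)$ let
\begin{equation}
\rho_x=\max_{R\in\cK}R_{u|s},\qquad \ell_x=\min_{R\in\cK}R_{u|s}.
\end{equation}
We call $s$ \emph{free} if $\cK$ is closed under replacing $R_{\cU|s}$ by an arbitrary element of $\cP_{\cU}$. In that case $\rho_{s,u}=1$ for all $u$.

Consider an output that is meant to signal $x$, scaled so that its entry at $x$ is $1$. SRR masks it by placing $1/t$ on all other blocks. However, $x$ never makes up more than a fraction $\rho_x$ of its own block, so $\rho_x/t$ should suffice. This leads to the following protocol.

\begin{definition}[Weighted Secret Randomised Response (WSRR)]\label{def:wsrr}
Let $t>a_2$. Put $b_s=t^{-2}$ if $s$ is free, and $b_s=0$ otherwise. For $x=(s,u)$ define $z^x\in\mathbb{R}^{\cX}$ by
\begin{equation}
z^x_{s',u'}=\begin{cases}
1,&\text{if $(s',u')=(s,u)$,}\\
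b_s,&\text{if $s'=s$ and $u'\neq u$,}\\
\rho_x/t,&\text{if $s'\neq s$.}
\end{cases}
\end{equation}
WSRR is the protocol with output alphabet $\cX$ and $Q_{(s,u)}=\theta_sz^{(s,u)}$, where
\begin{equation}
\bar\rho_s=\sum_u\rho_{s,u},\qquad d_s=t\big(1+(a_2-1)b_s\big)-\bar\rho_s,\qquad\theta_s=\frac{t}{d_s\left(1+\sum_{s'}\bar\rho_{s'}/d_{s'}\right)}.
\end{equation}
\end{definition}

WSRR does not depend on $P$. If $\cF=\cP_{\cX}$, then every $s$ is free and $\theta_s=t/(t+(a_2-1)/t+a-a_2)$, so we recover SRR \cite[Definition 5]{LG21}.

\begin{lemma}\label{lem:priv}
WSRR is a protocol. It satisfies $(\eps,\cF)$-RLDP provided that
\begin{equation}\label{eq:priv}
\e^{2\eps}\ell_{s,u}\geq\rho_{s,u}\quad\text{for all $u$ and all $s$ that are not free.}
\end{equation}
\end{lemma}
\begin{proof}
We have $d_s\geq t-a_2>0$, so $\theta_s>0$. For an input in block $s$, the output probabilities sum to
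\[
\theta_s\big(1+(a_2-1)b_s\big)+\frac1t\sum_{s'\neq s}\theta_{s'}\bar\rho_{s'}=\frac1t\Big(\theta_sd_s+\sum_{s'}\theta_{s'}\bar\rho_{s'}\Big)=1.
\]
The averages of $z^x$ over the blocks $s'\neq s$ all equal $\rho_x/t$. Its average over block $s$ lies in $[t^{-2},1]$ if $s$ is free, and in $[\ell_x,\rho_x]$ otherwise. In both cases it lies in $[\rho_x/t^2,\rho_x]$, so $z^x\in\cC$.
\end{proof}

WSRR spreads the masking evenly over each block. Concentrating it on a few symbols would create less entropy, but it needs more mass, because some $R\in\cF$ may make those symbols unlikely. The following notion quantifies this penalty.

\begin{definition}\label{def:margin}
Let $\lambda\in[0,1]$. We say that $\cF$ has \emph{margin} $\lambda$ at $P$ if for all $x=(s,u)$ and $(s',u')$ with $s'\neq s$ there is an $R\in\cK$ with
\begin{equation}
R_{u|s}=\rho_x\qquad\text{and}\qquad R_{\cU|s'}=(1-\lambda)P_{\cU|s'}+\lambda\mathbf{e}_{u'}.
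\end{equation}
\end{definition}

The set $\cP_{\cX}$ has margin $1$ at every $P$. More generally, suppose that $\cF$ constrains each conditional separately, so that $\cK=\prod_s\cK_s$, and that each $\cK_s$ is a neighbourhood of $P_{\cU|s}$ in $\cP_{\cU}$. Then $\cF$ has a positive margin. If moreover each $\cK_s$ either is all of $\cP_{\cU}$ or avoids its boundary, then \eqref{eq:priv} is just a lower bound on $\eps$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\cF$ have margin $\lambda>0$ at $P$. Suppose that $\eps$ satisfies \eqref{eq:priv} and
\begin{equation}\label{eq:threshold}
\e^{\eps}\geq\frac{10(1+\log a)\,a_2^{1/\lambda-1}}{p}.
\end{equation}
Then WSRR maximises $\MI_P(X;Y)$ among all $(\eps,\cF)$-RLDP protocols, and every maximiser is equivalent to it.
\end{theorem}

The proof is given in Appendix \ref{ssec:pfmain}. For $\cF=\cP_{\cX}$ condition \eqref{eq:priv} is empty, and we get an explicit form of \cite[Theorem 7]{LG21}.

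\begin{corollary}\label{cor:srr}
If $\e^{\eps}\geq10(1+\log a)/p$, then up to equivalence SRR is the unique $(\eps,\cP_{\cX})$-RLDP protocol that maximises $\MI_P(X;Y)$.
\end{corollary}

\begin{remark}
The assumption $p>0$, which is implicit in \cite{LG21}, is needed. Let $a_1\geq3$ and $\eps>0$, and let $P$ be uniform on two symbols from different blocks. Under SRR, the posterior is either $(\frac{t}{t+1},\frac1{t+1})$, up to order, or uniform, and the latter has positive probability. Binary randomised response on the indicator of one of the two blocks always gives the former posterior, so it is strictly better.
\end{remark}

To see how tight \eqref{eq:threshold} is, let $P$ be uniform, and let $\cF_\lambda$ consist of all $R$ with $R_{u|s}\geq(1-\lambda)/a_2$ for all $s,u$. This set has margin $\lambda$, and \eqref{eq:threshold} reads $\e^{\eps}\geq10a_1(1+\log a)a_2^{1/\lambda}$.

\begin{proposition}\label{prop:sharp}
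Let $P$ be uniform and $\cF=\cF_\lambda$.
\begin{enumerate}
\item If $0<\lambda<1$ and $a_2/(1-\lambda)\leq\e^{\eps}\leq\lambda a_2^{1/\lambda}$, then \eqref{eq:priv} holds, but WSRR is not optimal.
\item If $\lambda=1$ and $a$ is large enough, then SRR is not optimal at $\e^{\eps}=\frac12(a-a_2)\log a$. This value is at least $\frac14a\log a$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Pi$ be the group of permutations of $\cX$ that map blocks to blocks. It is transitive and preserves $\cC$. Hence, for nonzero $v\in\cC$, the images of $av/(|\Pi||v|)$ under the elements of $\Pi$ form an RLDP protocol. By \eqref{eq:eta} its loss is $\Ent(v/|v|)$. Likewise, WSRR has loss $\Ent(z/|z|)$, where $z=z^x$ for any $x$. It therefore suffices to find $v\in\cC$ with $\Ent(v/|v|)<\Ent(z/|z|)$.

1) No block is free, and for all $x$ we have $\ell_x=\ell:=(1-\lambda)/a_2$ and $\rho_x=\rho:=\lambda+\ell$. By assumption $t\geq1/\ell\geq\rho/\ell$, which gives \eqref{eq:priv}. Let $v$ have an entry $1$ at $x$, a single entry $\rho/(\ell t)$ in each other block, and zeros elsewhere. All its block averages lie in $[\rho/t,\rho]$, so $v\in\cC$.

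Each block not containing $x$ has total mass $m=\rho a_2/t$ in $z$, and $m/(1-\lambda)$ in $v$. Let $\sigma$ and $\sigma'$ be the fractions of $|z|$ and $|v|$ carried by these blocks together, so that $\sigma<\sigma'<\sigma/(1-\lambda)$. With $h(r)=r\log\frac{a_1-1}{r}+(1-r)\log\frac1{1-r}$ we have
\[
\Ent(v/|v|)=h(\sigma'),\qquad\Ent(z/|z|)=h(\sigma)+\sigma\log a_2.
\]
The function $h$ is concave, and $h'(\sigma)=\log(1/m)$. The assumptions on $t$ give $0<\log(1/m)\leq\frac{1-\lambda}{\lambda}\log a_2$. Hence $h(\sigma')-h(\sigma)<\frac{\lambda\sigma}{1-\lambda}\log(1/m)\leq\sigma\log a_2$.

2) For $j=1,2$, let $v^j$ have $j$ entries $1$ and $a_2-j$ entries $t^{-2}$ in one block, and entries $t^{-1}$ elsewhere. Then $v^1=z$ and $v^2\in\cC$. Since $a/2\leq a-a_2\leq a$, as $a\to\infty$ we have $|v^j|\to j$ and $\log t/\log a\to1$. Thus
\[
\Ent(v^j/|v^j|)=\log|v^j|+\frac{\log t}{|v^j|}\left(\frac{a-a_2}{t}+\frac{2(a_2-j)}{t^2}\right)\longrightarrow\log j+\frac2j,
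\]
and $\log2+1<2$.
\end{proof}

\section{Arbitrary $\cF$}\label{sec:general}

We now make no assumptions on $\cF$. In this section, the constants in $O(\cdot)$ and the meaning of `large $\eps$' depend only on $P$, and not on $\cF$.

For $x=(s,u)$ and $s'\neq s$, we describe the ways to mask $x$ in block $s'$, and their cost, by
\begin{align}
\cW_{x,s'}&=\left\{w\in\mathbb{R}^{\cU}_{\geq0}:\langle R_{\cU|s'},w\rangle\geq R_{u|s}\ \text{ for all $R\in\cK$}\right\},\\
J_{x,s'}(w)&=tP_x\sum_{u'}\psi\left(\frac{P_{s',u'}w_{u'}}{tP_x}\right).
\end{align}
The set $\cW_{x,s'}$ is closed, does not depend on $\eps$, and contains $\rho_x\one$ and $\one$. For large $\eps$ and $w$ in the box $\cB=[0,2/p]^{\cU}$ we have
\begin{equation}\label{eq:J}
J_{x,s'}(w)=\sum_{u'}P_{s',u'}w_{u'}\left(\eps+1+\log\frac{P_x}{P_{s',u'}w_{u'}}\right)=\eps\langle P_{s',\bullet},w\rangle+O(1).
\end{equation}
For $w\geq 0$ outside $\cB$ we have $J_{x,s'}(w)\geq tP_x\psi(2/(tP_x))=2\eps+O(1)$, which exceeds $J_{x,s'}(\one)$ for large $\eps$. So the minimum $J^*_{x,s'}$ of $J_{x,s'}$ over $\cW_{x,s'}$ is attained in $\cB$, and it is $O(\eps)$. The next theorem shows that these minimisations can be carried out independently of each other.

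\begin{theorem}\label{thm:general}
For every $\cF$ and large $\eps$,
\begin{equation}
L^*=\e^{-\eps}\sum_x\sum_{s'\neq s}J^*_{x,s'}+O(\eps^2\e^{-2\eps}).
\end{equation}
Furthermore, any choice of vectors $w^{x,s'}\in\cW_{x,s'}\cap\cB$ yields, by solving one linear system, an $(\eps,\cF)$-RLDP protocol with $a$ outputs and loss at most $\e^{-\eps}\sum_x\sum_{s'\neq s}J_{x,s'}(w^{x,s'})+O(\eps\e^{-2\eps})$.
\end{theorem}
\begin{proof}
We start with the construction, which gives the upper bound on $L^*$. Let $\tau=2/(pt(t-1))$. Define $v^x$ to be $1$ at $x$, to be $\tau$ on the rest of block $s$, and to be $w^{x,s'}/t+\tau\one$ on each block $s'\neq s$. Let $R\in\cK$. All block averages of $v^x$ are at least $\tau$, and those over blocks $s'\neq s$ are at most $2/(pt)+\tau=t\tau$. For block $s$ we have $\langle R_{\cU|s},v^x_s\rangle\leq R_{u|s}+\tau\leq t\langle R_{\cU|s'},v^x_{s'}\rangle$. Hence $v^x\in\cC$.

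The matrix with columns $v^x$ differs from the identity by $O(1/t)$. So $\sum_x\vartheta_xv^x=\one$ has a solution with $\vartheta_x=1+O(1/t)>0$, and the vectors $\vartheta_xv^x$ form an RLDP protocol. By Lemma \ref{lem:eta}, the subadditivity of $\psi$, and $g(r)\leq r^2$,
\[
\eta(v^x)\leq\frac1t\sum_{s'\neq s}J_{x,s'}(w^{x,s'})+P_x\sum_{x'\neq x}\psi\left(\frac{\tau P_{x'}}{P_x}\right)+O(t^{-2}).
\]
The first term is $O(\eps/t)$ and the second is $O(\eps/t^2)$. Multiplying by $\vartheta_x$ and summing gives the stated loss.

For the lower bound, put $\varphi_x=t^{-1}\sum_{s'\neq s}J^*_{x,s'}$, $\Phi=\sum_x\varphi_x$ and $\nu=\max_x\varphi_x/P_x$. Both $\Phi$ and $\nu$ are $O(\eps/t)$. Let $\cQ$ be any RLDP protocol. For an output $y$, choose $x=x(y)$ to maximise $P_xQ_{y|x}$, and let $v=Q_y/Q_{y|x}$. For $s'\neq s$ and $R\in\cK$ we have $R_{u|s}\leq\langle R_{\cU|s},v_s\rangle\leq t\langle R_{\cU|s'},v_{s'}\rangle$, so $tv_{s'}\in\cW_{x,s'}$. Lemma \ref{lem:eta} applies to $v$ by the choice of $x$. Combining it with the definition of $\varphi_x$ and with $\psi(r)\geq r$, respectively, we get
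\[
\eta(Q_y)\geq Q_{y|x}\varphi_x,\qquad\eta(Q_y)\geq\sum_{x'\neq x}P_{x'}Q_{y|x'}.
\]
Let $\mu_x=\mathbb{P}(x(Y)\neq x|X=x)$. Summing the second inequality over $y$ gives $L(\cQ)\geq\sum_xP_x\mu_x$. Summing the first then gives
\[
L(\cQ)\geq\sum_x\varphi_x(1-\mu_x)\geq\Phi-\nu\sum_xP_x\mu_x\geq\Phi-\nu L(\cQ).
\]
Hence $L(\cQ)\geq\Phi/(1+\nu)\geq\Phi-O(\eps^2/t^2)$.
\end{proof}

The leading term has a direct description in terms of $\cK$. Below, a fraction with denominator $0$ is read as $+\infty$.

\begin{corollary}\label{cor:first}
One has $L^*=(c(\cF)\eps+O(1))\e^{-\eps}$, where
\begin{equation}\label{eq:c}
c(\cF)=\sum_{s,u}\sum_{s'\neq s}\max_{R\in\cK}\left(R_{u|s}\min_{u'}\frac{P_{s',u'}}{R_{u'|s'}}\right).
\end{equation}
\end{corollary}
\begin{proof}
Since $\one\in\cW_{x,s'}$, the minimum of $\langle P_{s',\bullet},w\rangle$ over $\cW_{x,s'}$ is attained in $\cB$. By \eqref{eq:J}, $J^*_{x,s'}$ equals $\eps$ times this minimum, up to $O(1)$. For $c\geq0$, the simplex $\{w\geq0:\langle P_{s',\bullet},w\rangle=c\}$ meets $\cW_{x,s'}$ if and only if
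\[
0\leq\max_w\min_{R\in\cK}\big(\langle R_{\cU|s'},w\rangle-R_{u|s}\big)=\min_{R\in\cK}\left(c\max_{u'}\frac{R_{u'|s'}}{P_{s',u'}}-R_{u|s}\right).
\]
Here $w$ ranges over the simplex, and the equality is the minimax theorem for a biaffine function on compact convex sets. The least such $c$ is the summand in \eqref{eq:c}.
\end{proof}

For comparison, Lemma \ref{lem:eta} and $\theta_s=1+O(1/t)$ give
\begin{equation}\label{eq:losswsrr}
L(\mathrm{WSRR})=\e^{-\eps}\sum_x\sum_{s'\neq s}J_{x,s'}(\rho_x\one)+O(\eps\e^{-2\eps})=(c_1\eps+c_2)\e^{-\eps}+O(\eps\e^{-2\eps}),
\end{equation}
where
\begin{equation}\label{eq:c12}
c_1=\sum_x\rho_x(1-P_s),\qquad c_2=\sum_x\ \sum_{x':\,s'\neq s}\rho_xP_{x'}\left(1+\log\frac{P_x}{\rho_xP_{x'}}\right).
\end{equation}

\begin{remark}
Suppose $P\in\cF$, so that all $\rho_x>0$. The minimum in \eqref{eq:c} is at most $P_{s'}$, with equality exactly when $R_{\cU|s'}=P_{\cU|s'}$. Hence $c(\cF)\leq c_1$, with equality if and only if Definition \ref{def:margin} holds with $\lambda=0$. That condition is therefore necessary for WSRR to be optimal for large $\eps$, and the hypothesis of Theorem \ref{thm:main} is its strict version.
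\end{remark}

\section{Confidence sets}\label{sec:chi}

In this section $P$ is the empirical distribution of a public dataset and, as in \cite{LG21},
\begin{equation}\label{eq:ball}
\cF=\Big\{R:\sum_xP_x^2/R_x\leq B+1\Big\}
\end{equation}
for some $B>0$. We first describe its conditionals. The cases of one and of two blocks are \cite[Lemma 8]{LG21} and \cite[Theorem 3]{GL22}. For $r\in\cP_{\cU}$ let
\begin{equation}
\omega_s(r)=P_s\left(\sqrt{\textstyle\sum_uP_{u|s}^2/r_u}-1\right),\qquad\beta=\sqrt{B+1}-1.
\end{equation}
Then $\omega_s(r)\geq0$, with equality only for $r=P_{\cU|s}$. If $R$ has conditionals $r^s$, the sum in \eqref{eq:ball} equals $\sum_s(P_s+\omega_s(r^s))^2/R_s$. By Cauchy--Schwarz, its minimum over the marginals $R_s$ is $(1+\sum_s\omega_s(r^s))^2$. Hence the $r^s$ are the conditionals of a member of $\cF$ if and only if
\begin{equation}\label{eq:budget}
\sum_s\omega_s(r^s)\leq\beta.
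\end{equation}

For $\beta'\geq0$, let $\rho_x(\beta')$ be the largest value of $r_u$ subject to $\omega_s(r)\leq\beta'$. By Cauchy--Schwarz again, for given $r_u$ the function $\omega_s$ is smallest when the other entries of $r$ are proportional to those of $P_{\cU|s}$. So $\rho_x(\beta')$ is the larger root $\rho$ of
\begin{equation}\label{eq:root}
\frac{P_{u|s}^2}{\rho}+\frac{(1-P_{u|s})^2}{1-\rho}=\left(1+\frac{\beta'}{P_s}\right)^2,
\end{equation}
which is a quadratic equation (cf.\ \cite[Lemma 9]{LG21}). For $\beta'=\beta$ its roots are $\rho_x<1$ and $\ell_x>0$, so WSRR is explicit and \eqref{eq:priv} holds for large $\eps$. The function $\rho_x(\cdot)$ is continuous, strictly increasing, and smooth on $(0,\infty)$. Differentiating \eqref{eq:root} shows that its derivative at $\beta$ is $2\kappa_x$, where
\begin{equation}
\kappa_x=\frac{P_s+\beta}{P_s^2}\left(\frac{(1-P_{u|s})^2}{(1-\rho_x)^2}-\frac{P_{u|s}^2}{\rho_x^2}\right)^{-1}>0.
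\end{equation}

The privacy proofs for PolyOpt, Independent Reporting and Conditional Reporting in \cite{LG21} only use the constraints on the individual conditionals. These protocols, as well as SRR, are therefore RLDP for the larger set
\begin{equation}
\cF'=\{R:\omega_s(R_{\cU|s})\leq\beta\text{ for all }s\}.
\end{equation}
The same holds for every refinement of PolyOpt described in \cite[Remark 14]{LG21}. The sets $\cF$ and $\cF'$ have the same $\rho_x$ and $\ell_x$, and hence the same WSRR. By the next result, none of these methods can improve on it for large $\eps$.

\begin{corollary}\label{cor:hull}
Let $\lambda=\min_x\lambda_x$, where $\lambda_x=(\rho_x-P_{u|s})/(1-P_{u|s})>0$. If \eqref{eq:priv} and \eqref{eq:threshold} hold, then up to equivalence WSRR is the unique optimal $(\eps,\cF')$-RLDP protocol.
\end{corollary}
\begin{proof}
For $\cF'$, the set $\cK$ is the product of the convex sets $\{r:\omega_s(r)\leq\beta\}$. The factor $s$ contains $P_{\cU|s}$, and it contains the maximiser of $r_u$, which is $(1-\lambda_x)P_{\cU|s}+\lambda_x\mathbf{e}_u$. So $\cF'$ has margin $\lambda$, and Theorem \ref{thm:main} applies.
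\end{proof}

The set $\cF$ itself is a boundary case. Attaining $R_{u|s}=\rho_x$ uses the whole budget in \eqref{eq:budget}, which forces $R_{\cU|s'}=P_{\cU|s'}$ for $s'\neq s$. Thus $\cF$ has margin $0$, but no positive margin. The following theorem, proved in Appendix \ref{ssec:pfchi}, measures the effect of this. Let $V_s$ be the variance of $\log P_{u|s}$ for $u\sim P_{\cU|s}$.

\begin{theorem}\label{thm:chi}
Let $\cF$ be as in \eqref{eq:ball}, let $c_1,c_2$ be as in \eqref{eq:c12}, and let $c_3=\sum_x\kappa_x\sum_{s'\neq s}P_{s'}^2V_{s'}$. Then, for fixed $P$ and $B$,
\begin{equation}
L^*=\left(c_1\eps+c_2-\frac{c_3}{\eps}+O(\eps^{-2})\right)\e^{-\eps}\qquad(\eps\to\infty).
\end{equation}
This is attained by the protocol of Theorem \ref{thm:general}, applied to the vectors \eqref{eq:wopt} below.
\end{theorem}

By \eqref{eq:losswsrr}, the loss of WSRR is within a factor $1+O(\eps^{-2})$ of the optimum. If some $P_{\cU|s}$ is not uniform, then $c_3>0$, and WSRR is not exactly optimal for large $\eps$. SRR is further off, as its leading constant is $\sum_x(1-P_s)=a_2(a_1-1)$. When $B\to0$ we have $\rho_x\to P_{u|s}$ and $c_1\to a_1-1$. For large datasets, WSRR thus lowers the leading constant by a factor approaching $a_2$.

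\section{Conclusion and future work}\label{sec:disc}

The optimality of SRR is a special case of a result about uncertainty sets with a positive margin, for which the optimal protocol has a closed form above an explicit threshold. For all other uncertainty sets, the optimum is given up to $O(\eps^2\e^{-2\eps})$ by independent problems on single blocks.

Several questions remain. For the $\chi^2$ set we have an expansion of the optimum, but no exactly optimal protocol. Moreover, for small uncertainty sets the threshold on $\eps$ has order $(\log a_2)/\lambda$, which is too large for practical use, and Proposition \ref{prop:sharp} shows that other protocols can be better below it. Theorem \ref{thm:general} is uniform in $\cF$ and still applies there, but it requires minimising a concave function in dimension $a_2$, and an efficient method for this would be useful. Finally, our results do not address the high privacy regime.

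\appendices
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:pfmain}

We construct a linear function that agrees with $\eta$ at the vectors $z^x$, and show that it lies strictly below $\eta$ on all other rays of $\cC$. Put
\[
N=1+\log a,\qquad k=\frac1\lambda-1,\qquad T=tp,\qquad\delta=\frac{N+\log(1+T)}{T-1}.
\]
Assumption \eqref{eq:threshold} says that $T\geq10Na_2^k$. Since $p\leq1/a$, it also gives $t>a$, so WSRR is defined. We need two auxiliary lemmas.

\begin{lemma}\label{lem:delta}
One has $(2k+4)\delta\leq1$. In particular $\delta\leq1/4$.
\end{lemma}
\begin{proof}
The function $T\mapsto\log(1+T)/(T-1)$ is decreasing for $T>1$, hence so is $\delta$. As $T\geq10N2^k$,
\[
\delta\leq2^{-k}\left(\frac{N+\log(1+10N)}{10N-1}+\frac{k\log2}{10N-1}\right).
\]
Both fractions are nonincreasing in $N$, and $N\geq1+\log4$. At that value, the first is $0.2449\ldots<1/4$ and the second is at most $k/32$. Therefore
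\[
(2k+4)\delta\leq(1+k/2)(1+k/8)2^{-k}\leq\e^{(5/8-\log2)k}\leq1.\qedhere
\]
\end{proof}

Let $r_0=\e^{-5/4}$. For $|\gamma|\leq\delta$, define $f_\gamma(r)=\psi(r)-\gamma r$ on $[0,r_0]$, and extend it to $[0,\infty)$ along its tangent at $r_0$. On $(0,r_0]$ we have $f_\gamma'(r)=-\log r-\gamma\geq1$. So $f_\gamma$ is concave and strictly increasing, and $f_\gamma(0)=0$. The second lemma says that even masking is the cheapest within a block.

\begin{lemma}\label{lem:block}
Let $\pi\in\cP_{\cU}$ have full support, let $0<m\leq1/T$, and let $|\gamma_u|\leq\delta$ for all $u$. Put $\Psi(r)=\sum_uf_{\gamma_u}(r_u)$. If $r\in\mathbb{R}^{\cU}_{\geq0}$ satisfies
\begin{equation}\label{eq:blockcon}
(1-\lambda)|r|+\lambda\min_u\frac{r_u}{\pi_u}\geq m,
\end{equation}
then $|r|\geq m$, and $\Psi(r)>\Psi(m\pi)$ unless $r=m\pi$.
\end{lemma}
\begin{proof}
Let $c=\min_ur_u/(m\pi_u)$. If $c\geq1$, then $r\geq m\pi$, and both claims follow by monotonicity. Suppose $c<1$, and write $r=cm\pi+h$ with $h\geq0$. Then \eqref{eq:blockcon} becomes $(1-\lambda)|h|\geq(1-c)m$. Hence $\lambda<1$ and $|h|\geq(1-c)Mm$, where $M=1/(1-\lambda)=1+1/k$. This gives $|r|\geq m$, and also
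\[
r\geq c\,m\pi+(1-c)\sum_u\frac{h_u}{|h|}\,Mm\,\mathbf{e}_u.
\]
As $\Psi$ is increasing and concave, it now suffices to prove that $f_{\gamma_u}(Mm)>\Psi(m\pi)$ for all $u$.

Let $k'=\max\{k,1/\log a_2\}$, $M'=1+1/k'$ and $\Lambda=\log(1/m)\geq\log T$. Then $M'\leq\min\{M,N\}$, so $M'm\leq N/T\leq1/10<r_0$. Consequently
\begin{align*}
f_{\gamma_u}(Mm)&\geq f_{\gamma_u}(M'm)\geq M'm\,(1+\Lambda-\log M'-\delta),\\
\Psi(m\pi)&\leq m\,(1+\Lambda+\Ent(\pi)+\delta)\leq m\,(1+\Lambda+\log a_2+\delta).
\end{align*}
Subtracting, and using $k'M'=k'+1$, we find
\[
\frac{k'}{m}\big(f_{\gamma_u}(Mm)-\Psi(m\pi)\big)\geq1+\Lambda-(k'+1)\log M'-k'\log a_2-(2k'+1)\delta.
\]
We bound the last three terms. Since $k'\log M'\leq1$, we have $(k'+1)\log M'\leq1+\log N$. By the definition of $k'$, we have $k'\log a_2\leq1+k\log a_2$. Finally, $2k'+1\leq2k+2/\log2+1\leq2k+4$, so $(2k'+1)\delta\leq1$ by Lemma \ref{lem:delta}. The right hand side is therefore at least $\Lambda-\log(Na_2^k)-2\geq\log10-2>0$.
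\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The certificate.} For $x'\neq x$ let $q^x_{x'}=P_{x'}z^x_{x'}/P_x$. Since $z^x_{x'}\leq1/t$, we have $q^x_{x'}\leq P_{x'}/T$ and $|q^x|\leq1/T$. By Lemma \ref{lem:eta},
\[
0\leq\frac{\eta(z^x)}{P_x}\leq\sum_{x'}\psi\left(\frac{P_{x'}}{T}\right)+g\left(\frac1T\right)\leq\frac{1+\Ent(P)+\log T+\log(1+1/T)}{T}\leq\frac{N+\log(1+T)}{T}.
\]
Consider the linear system
\begin{equation}\label{eq:gamma}
\gamma_x+\sum_{x'\neq x}q^x_{x'}\gamma_{x'}=\frac{\eta(z^x)}{P_x}\qquad(x\in\cX).
\end{equation}
Its matrix differs from the identity by at most $1/T$ in the $\ell_\infty$ operator norm. It is therefore invertible, which shows that the $z^x$ are linearly independent. The solution satisfies
\[
\max_x|\gamma_x|\leq\frac{1}{1-1/T}\cdot\frac{N+\log(1+T)}{T}=\delta.
\]
Define $D(v)=\eta(v)-\sum_x\gamma_xP_xv_x$. This function is positively homogeneous, and $D(z^x)=0$ by \eqref{eq:gamma}. Every protocol satisfies
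\begin{equation}\label{eq:slack}
L(\cQ)=\sum_x\gamma_xP_x+\sum_yD(Q_y).
\end{equation}
We claim that $D(v)>0$ for every $v\in\cC$ that is not a multiple of some $z^x$. Given this, \eqref{eq:slack} and Lemma \ref{lem:priv} show that WSRR is optimal, and that every $Q_y$ of an optimal protocol is a multiple of some $z^x$. By linear independence, the total weight on each $z^x$ is determined by $\sum_yQ_y=\one$. This proves the theorem, so it remains to prove the claim.

\emph{Reduction to concentrated posteriors.} Let $v\in\cC$ be nonzero. By \eqref{eq:eta} we have $D(v)\geq\langle P,v\rangle(\Ent(P^v)-\delta)$, which is positive if $\Ent(P^v)>1/4$. Otherwise, since $\Ent(P^v)\geq-\log\max_xP^v_x$, some $x=(s,u)$ has $P^v_x\geq\e^{-1/4}$. Scale $v$ so that $v_x=1$, and let $q$ be as in Lemma \ref{lem:eta}. Then $|q|\leq\e^{1/4}-1<0.285<r_0$, and also $|q^x|\leq1/T<r_0$. Applying Lemma \ref{lem:eta} to $v$ and to $z^x$, we get
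\begin{equation}\label{eq:D}
\frac{D(v)}{P_x}=\frac{D(v)-D(z^x)}{P_x}=\sum_{x'\neq x}\Big(f_{\gamma_{x'}}(q_{x'})-f_{\gamma_{x'}}(q^x_{x'})\Big)+g(|q|)-g(|q^x|).
\end{equation}
We show two things for each block: $q$ has at least as much mass there as $q^x$, and the block contributes positively to the sum in \eqref{eq:D} unless $q=q^x$ on it. Since $g$ is increasing, it then follows that $D(v)>0$ unless $v=z^x$.

\emph{The block $s$.} As the $f_\gamma$ are strictly increasing, it is enough to show that $v_{s,u'}\geq b_s$ for $u'\neq u$. This is trivial if $s$ is not free. If $s$ is free, take any $R\in\cK$ and $s'\neq s$, and replace $R_{\cU|s}$ first by $\mathbf{e}_u$ and then by $\mathbf{e}_{u'}$. This gives $1=v_x\leq t\langle R_{\cU|s'},v_{s'}\rangle\leq t^2v_{s,u'}$.

\emph{A block $s'\neq s$.} For each $u'$, the element $R$ from Definition \ref{def:margin} gives
\[
\rho_x\leq\langle R_{\cU|s},v_s\rangle\leq t\big((1-\lambda)\langle P_{\cU|s'},v_{s'}\rangle+\lambda v_{s',u'}\big).
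\]
Multiplying by $P_{s'}/(tP_x)$, we obtain \eqref{eq:blockcon} with
\[
r=(q_{s',u'})_{u'},\qquad\pi=P_{\cU|s'},\qquad m=\frac{\rho_xP_{s'}}{tP_x}.
\]
Here $m\leq1/T$, and $m>0$ because Definition \ref{def:margin}, with the roles of the two blocks exchanged, implies $\rho_x\geq\lambda$. Since $(q^x_{s',u'})_{u'}=m\pi$, Lemma \ref{lem:block} gives both required statements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chi}}\label{ssec:pfchi}

In this proof, constants may depend on $P$ and $B$. By Theorem \ref{thm:general} and \eqref{eq:losswsrr}, it suffices to show for each $x=(s,u)$ and $s'\neq s$ that
\begin{equation}\label{eq:goal}
J^*_{x,s'}=J_{x,s'}(\rho_x\one)-\frac{\kappa_xP_{s'}^2V_{s'}}{\eps}+O(\eps^{-2}).
\end{equation}
Fix $x$ and $s'$, and drop them from $J$ and $\cW$. Write $\rho=\rho_x$, $\kappa=\kappa_xP_{s'}$ and $V=V_{s'}$. We view vectors in $\mathbb{R}^{\cU}$ as random variables under $\pi=P_{\cU|s'}$, with expectation $\E$ and norm $\|\xi\|=(\E\xi^2)^{1/2}$. The vector $A$ given by $A_{u'}=\log(P_x/P_{s',u'})$ has variance $V$.

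\emph{The constraint.} Write $r\in\cP_{\cU}$ as $r_{u'}=\pi_{u'}(1+\xi_{u'})$ with $\E\xi=0$. The set $\Xi$ of those $\xi$ with $\omega_{s'}(r)\leq\beta$ is a compact neighbourhood of $0$ in the space of mean zero vectors. By \eqref{eq:budget}, the largest value of $R_{u|s}$ over $R\in\cF$ with $R_{\cU|s'}=r$ is $\rho-G(\xi)$, where
\[
G(\xi)=\rho_x(\beta)-\rho_x\big(\beta-\omega_{s'}(r)\big).
\]
From $\E[1/(1+\xi)]=1+\|\xi\|^2+O(\|\xi\|^3)$ we get $\omega_{s'}(r)=\frac12P_{s'}\|\xi\|^2+O(\|\xi\|^3)$. Hence
\begin{equation}\label{eq:G}
G(\xi)=\kappa\|\xi\|^2+O(\|\xi\|^3).
\end{equation}
Furthermore, $G$ is continuous on $\Xi$ and positive away from $0$. So there are constants $C_1,C_2>0$ with $C_1\|\xi\|^2\leq G(\xi)\leq C_2\|\xi\|^2$ on all of $\Xi$.

Write $w=(\rho+\Delta)\one+\zeta$ with $\Delta\in\mathbb{R}$ and $\E\zeta=0$, so that $\langle r,w\rangle=\rho+\Delta+\E[\xi\zeta]$. The constraints defining $\cW$ are linear in the conditionals, so it is enough to impose them for $R\in\cF$. Thus a vector $w\geq0$ lies in $\cW$ if and only if
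\begin{equation}
\Delta\geq\Gamma(\zeta):=\max_{\xi\in\Xi}\big(-\E[\xi\zeta]-G(\xi)\big).
\end{equation}
The choice $\xi=0$ has value $0$, so a maximiser satisfies $\|\xi\|\leq\|\zeta\|/C_1$. With \eqref{eq:G} and Cauchy--Schwarz, this gives the upper bound in
\begin{equation}\label{eq:Gamma}
\Gamma(\zeta)=\frac{\|\zeta\|^2}{4\kappa}+O(\|\zeta\|^3)\qquad(\zeta\to0).
\end{equation}
The lower bound follows by taking $\xi=-\zeta/(2\kappa)$.

For $w\in\cB$ the vector $\zeta$ is bounded. Hence we can fix $0<\alpha\leq1/(2C_2)$ such that $-\alpha\zeta\in\Xi$ for all $w\in\cB$. Taking $\xi=-\alpha\zeta$ shows that
\begin{equation}\label{eq:growth}
\Delta\geq\tfrac{\alpha}{2}\|\zeta\|^2\qquad\text{for all }w\in\cW\cap\cB.
\end{equation}

\emph{The cost.} For $w\in\cB$, \eqref{eq:J} reads $J(w)=P_{s'}\E[w(\eps+1+A-\log w)]$. Therefore
\[
\frac{J(w)-J(\rho\one)}{P_{s'}}=\E\big[(w-\rho)(\eps+A-\log\rho)\big]-\E\left[w\log\frac w\rho-w+\rho\right].
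\]
The last expectation lies between $0$ and $\E[(w-\rho)^2]/\rho=(\Delta^2+\|\zeta\|^2)/\rho$. On $\cW\cap\cB$ this is $O(\Delta)$, by \eqref{eq:growth} and the boundedness of $\Delta$. So, uniformly on $\cW\cap\cB$,
\begin{equation}\label{eq:cost}
\frac{J(w)-J(\rho\one)}{P_{s'}}=(\eps+O(1))\Delta+\E[\zeta A],\qquad\text{where }\big|\E[\zeta A]\big|\leq\sqrt V\,\|\zeta\|.
\end{equation}

Let $w$ be a minimiser of $J$ on $\cW$, which lies in $\cB$ for large $\eps$. Since $\rho\one\in\cW$, the left hand side of \eqref{eq:cost} is at most $0$. With \eqref{eq:growth} this gives $\|\zeta\|=O(1/\eps)$. By \eqref{eq:Gamma}, the right hand side of \eqref{eq:cost} is then at least
\[
\frac{\eps\|\zeta\|^2}{4\kappa}-\sqrt V\,\|\zeta\|-O(\eps^{-2})\geq-\frac{\kappa V}{\eps}-O(\eps^{-2}).
\]
Conversely, take
\begin{equation}\label{eq:wopt}
w^{x,s'}=\big(\rho+\Gamma(\zeta)\big)\one+\zeta,\qquad\zeta=-\frac{2\kappa}{\eps}(A-\E A).
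\end{equation}
This vector tends to $\rho\one$ as $\eps\to\infty$, so it lies in $\cW\cap\cB$ for large $\eps$. By \eqref{eq:Gamma}, the right hand side of \eqref{eq:cost} equals $\kappa V/\eps-2\kappa V/\eps+O(\eps^{-2})$ at this vector, which matches the lower bound. Multiplying by $P_{s'}$ gives \eqref{eq:goal}.\hfill$\square$

\end{document}
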